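\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\FF}{\mathbb F}
\newcommand{\GG}{\mathbb G}
\newcommand{\YY}{\mathbb Y}
\newcommand{\HH}{\mathbb H}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cP}{\mathcal P}
\newcommand{\sF}{\mathsf F}
\newcommand{\sG}{\mathsf G}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ep}{\mathrm e}
\newcommand{\diff}{\mathrm d}
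\newcommand{\dt}{\,\diff t}
\newcommand{\ds}{\,\diff s}
\newcommand{\Ymin}{\underline Y}

\title{Broker-Trader Nash Equilibria with Partial Information\\ Beyond Short Horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the game of Wu and Jaimungal between an informed trader and a broker who observes only prices. A unique Nash equilibrium was known to exist for short horizons. We define a horizon $T^*\in(0,\infty]$, which is computed from matrix exponentials and does not depend on the signal. For any number of assets, we prove existence and uniqueness for all $T<T^*$, a range that contains the known one. For one asset, or when the parameter matrices commute, $T^*$ is exact: for every $T\ge T^*$ there are a signal and a volatility for which no equilibrium exists. We also give explicit conditions under which $T^*=\infty$. For one asset, it suffices that the broker's transaction cost is at most the trader's and that the harmonic mean of the two terminal penalties is at least the impact parameter. Neither inequality can be relaxed by a constant factor. The proofs reduce the game to one linear equation, in which a positive operator measures the gap between the two filtrations.
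\end{abstract}

\section{Introduction}

This article asks how long the trading horizon can be before a broker and an informed client cease to have a unique Nash equilibrium. We work in the model of Wu and Jaimungal \cite{WJ}. The informed trader observes the drift of $K$ assets and trades them with the broker. The broker observes only prices, and hedges in a lit market where its orders have transient impact.

Theorem 4.1 of \cite{WJ} gives a unique equilibrium under a contraction condition $C(T)<1$. This condition always forces $T<1$, and the permitted horizon shrinks to zero as any inventory penalty grows. The extension to all horizons, possibly under restrictions on the parameters, is left open there. The difficulty is that projecting onto the broker's filtration does not close the system. The trader forecasts the broker's future orders better than the broker does, and the resulting hidden position later feeds back into those orders.

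We reduce this feedback to one linear equation and obtain a horizon $T^*$ below which the equilibrium exists and is unique for every signal (Theorem \ref{thm:main}). When $K=1$, or when the parameter matrices commute, the conclusion fails for some signal and volatility at every $T\ge T^*$ (Theorem \ref{thm:non}). For general matrices we do not claim that $T^*$ is optimal.

We then bound $T^*$ in terms of the transaction costs $a,b$, the terminal penalties $\phi,\psi$ and the running penalties $r^B,r^I$ (the broker's is listed first in each pair), and the impact parameter $h$. For every $K$, the condition $C(T)<1$ implies $T<T^*$, and $T^*=\infty$ if $h\preceq\phi\preceq2\psi$ and $r^B\preceq4r^I$ (Theorem \ref{thm:energy}). For $K=1$, a maximum principle gives $T^*=\infty$ whenever
\[
a\le b\qquad\text{and}\qquad h(\phi+\psi)\le2\phi\psi,
\]
for all running penalties and decay rates (Theorem \ref{thm:max}). The constants in both inequalities are optimal (Proposition \ref{prp:sharp}). There are also parameters for which the full information game is well posed at every horizon while the partial information game is not.

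Apart from \cite{WJ}, the closest work is \cite{CJS}, which treats one asset under full information. It reduces the game to a matrix Riccati equation, and proves solvability under parameter restrictions or a bound on the horizon. Our treatment of the projected system follows that reduction, combined with the classical linearization of Riccati equations \cite{Fr}. Other models of brokers or dealers and their clients appear in \cite{ADS,BS,BN,CMS,CS}, with different information structures or equilibrium notions. Convex analysis is applied to trading games with filtering in \cite{CJ}, and \cite{ET} treats asymmetrically informed traders under a weak interaction assumption.

Three further ideas have precedents. For static games with a continuum of agents, Miyashita and Ui \cite{MU} show that a numerical range condition is sufficient, and an eigenvalue condition necessary, for uniqueness under all information structures. Our two conditions have the same form. The all-horizon part of Theorem \ref{thm:energy} is a monotonicity argument in the spirit of Rosen \cite{Ro}. Sign arguments are used for the Riccati equations of a different trading game in \cite{GJ}.

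Section \ref{sec:set} recalls the model. Section \ref{sec:foc} defines $T^*$ and carries out the reduction. Section \ref{sec:ne} proves existence, uniqueness and non-existence. Section \ref{sec:long} gives the explicit bounds on $T^*$.

\section{The Broker-Trader Setting}\label{sec:set}

We recall the model of \cite{WJ} and its best response conditions.

\medskip\noindent\textbf{Parameters:} These are eight symmetric $K\times K$ matrices: $a,b\succ0$ and $h,p,\phi,\psi,r^B,r^I\succeq0$. As in \cite{WJ}, we always assume
\[
hp=ph,\qquad \phi\succeq\tfrac12h.
\]
We say that \emph{the parameters commute} if all eight commute pairwise, which is automatic for $K=1$.

\medskip\noindent\textbf{Prices and information:} Let $\FF=(\F_t)_{t\in[0,T]}$ satisfy the usual conditions and carry a Brownian motion $W$. The unimpacted price follows $\diff z_t=\alpha_t\dt+\sigma_t\,\diff W_t$ with $z_0\in L^2(\F_0)$. Here $\sigma$ is bounded and progressive, and the signal $\alpha$ belongs to $\HH^2_\FF$, the space of $\FF$-progressive processes with $\EE\int_0^T|\alpha_t|^2\dt<\infty$. The broker's filtration $\GG\subseteq\FF$ is the usual augmentation of the filtration generated by $z$.

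\medskip\noindent\textbf{Inventories and impact:} The broker chooses a trading rate $\nu\in\HH^2_\GG$ and the trader chooses $\eta\in\HH^2_\FF$. Their inventories and the transient impact satisfy
\[
\dot Q^B=\nu-\eta,\qquad \dot Q^I=\eta,\qquad \dot Y=h\nu-pY,
\]
with initial values $q^B,q^I\in L^2(\F_0)$ and $y\in L^2(\G_0)$. A \emph{market} is a choice of the filtered space and of $W,z_0,\alpha,\sigma,q^B,q^I,y$.

\medskip\noindent\textbf{Performance criteria:} Each agent maximizes expected wealth, marked to the price $z+Y$, less inventory penalties. Up to additive constants, the criteria are \cite[Lemma 2.2]{WJ}
\begin{align*}
J^I&=\EE\Big[\int_0^T\big\{-\eta^\top b\eta+(\alpha+\dot Y-r^IQ^I)^\top Q^I\big\}\dt-(Q^I_T)^\top\psi Q^I_T\Big],\\
J^B&=\EE\Big[\int_0^T\big\{-\nu^\top a\nu+\eta^\top b\eta+(\alpha+\dot Y-r^BQ^B)^\top Q^B\big\}\dt-(Q^B_T)^\top\phi Q^B_T\Big].
\end{align*}

\begin{dfn}
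A \emph{Nash equilibrium} is a pair $(\nu,\eta)\in\HH^2_\GG\times\HH^2_\FF$ in which each strategy maximizes its agent's criterion given the other.
\end{dfn}

Write $\sF_t=\EE[\,\cdot\,|\F_t]$, $\sG_t=\EE[\,\cdot\,|\G_t]$, and $\hat\xi_t=\sG_t\xi_t$ for a process $\xi$. We use progressive versions of conditional expectations and c\`adl\`ag versions of martingales. Identities for trading rates hold $\diff t\otimes\diff\mathbb P$-a.e.

\begin{prp}[{\cite[Propositions 3.8 and 3.9]{WJ}}]\label{prp:br}
The strategy $\eta$ is a best response to $\nu$ if and only if
\begin{equation}\label{eq:focI}
2b\eta_t=\sF_t\Big[-2\psi Q^I_T+\int_t^T(\alpha_s+\dot Y_s-2r^IQ^I_s)\ds\Big].
\end{equation}
With $Z_t=\int_t^T\ep^{(t-s)p}pQ^B_s\ds$, the strategy $\nu$ is a best response to $\eta$ if and only if
\begin{equation}\label{eq:focB}
2a\nu_t=\sG_t\Big[-(2\phi-h)Q^B_T-hZ_t+\int_t^T(\alpha_s+h\eta_s-pY_s-2r^BQ^B_s)\ds\Big].
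\end{equation}
\end{prp}

\section{Analysis of the first-order conditions}\label{sec:foc}

In this section we define two horizons and reduce \eqref{eq:focI}--\eqref{eq:focB} to a single equation. Without signal or randomness, and with $w,q$ denoting the inventories of the broker and the trader, the first-order conditions become
\begin{equation}\label{eq:ode}
\begin{aligned}
\dot w&=\nu-\eta,&\qquad 2a\dot\nu&=(2r^B+hp)w+pY-h\eta-hpZ,\\
\dot q&=\eta,& 2b\dot\eta&=2r^Iq-h\nu+pY,\\
\dot Y&=h\nu-pY,& \dot Z&=p(Z-w).
\end{aligned}
\end{equation}
At the terminal time $\tau$ they require
\begin{equation}\label{eq:term}
2a\nu_\tau=-(2\phi-h)w_\tau,\qquad b\eta_\tau=-\psi q_\tau,\qquad Z_\tau=0.
\end{equation}
Put $X=(w,q,Y)$ and $U=(\nu,\eta,Z)$. Write \eqref{eq:ode} as $\dot X=A_{11}X+A_{12}U$, $\dot U=A_{21}X+A_{22}U$, and \eqref{eq:term} as $U_\tau=\Gamma X_\tau$. With $A=(A_{ij})$, set
\begin{equation}\label{eq:Lam}
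\big(\Lambda_1(\tau),\Lambda_2(\tau)\big)=(-\Gamma,\Id)\,\ep^{\tau A},\qquad \Pi=-\Lambda_2^{-1}\Lambda_1.
\end{equation}
A solution of \eqref{eq:ode} satisfies \eqref{eq:term} exactly when $\Lambda_1(\tau)X_0+\Lambda_2(\tau)U_0=0$. Since $\Lambda_2(0)=\Id$, the horizon
\[
T^\circ=\inf\{\tau\ge0:\det\Lambda_2(\tau)=0\}
\]
is positive. Here and below $\inf\emptyset=\infty$.

Let $\iota v=(-v,v,0)$ be the state in which the trader has bought $v\in\RR^K$ from a broker who has not yet hedged. For $\tau<T^\circ$, define the $K\times K$ matrix $D(\tau)$ by
\[
D(\tau)v=b\eta_0,\qquad\text{where }(\nu_0,\eta_0,Z_0)=\Pi(\tau)\iota v.
\]
For $u>0$, define $\kappa(u)v=b\dot q_u$, where $b\ddot q=r^Iq$, $q_0=0$ and $q_u=v$. Explicitly,
\[
\kappa(u)=b^{1/2}R\coth(uR)\,b^{1/2}\succeq b/u,\qquad R=(b^{-1/2}r^Ib^{-1/2})^{1/2},
\]
where $x\coth(ux)$ is read as $1/u$ at $x=0$. Thus $2\kappa(u)v$ is the marginal cost of building the position $v$ unnoticed over a period $u$, and $2D(\tau)v$ is its marginal value if the broker learns of it with time $\tau$ remaining.

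\begin{dfn}\label{dfn:T}
The \emph{critical horizon} $T^*$ is the smaller of $T^\circ$ and
\[
\inf\big\{u+\tau:\ u>0,\ 0\le\tau<T^\circ,\ v^\top(\kappa(u)-D(\tau))v\le0\text{ for some }v\ne0\big\}.
\]
\end{dfn}

Both horizons depend only on the parameters. If $T^*<T^\circ$, the infimum is attained, because $D$ is continuous on $[0,T^\circ)$ and $\kappa(u)\succeq b/u$ keeps $u$ away from zero. In particular $T^*>0$. Every pair in the set above has $\tau>0$, since $D(0)=-\psi$.

We first record a standard decoupling result, in a form that needs no martingale representation.

\begin{lem}\label{lem:lin}
Let $A,\Gamma$ be any constant matrices of compatible sizes such that $\Lambda_2$ in \eqref{eq:Lam} is invertible on $[0,T]$. Let $\YY=(\cY_t)$ be $\FF$ or $\GG$, let $N$ be a square-integrable $\YY$-martingale, and let $f\in\HH^2_\FF$. Then the system
\begin{equation}\label{eq:lin}
\begin{aligned}
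X_t&=N_t+\int_0^t(A_{11}X_s+A_{12}U_s)\ds,\\
U_t&=\EE\Big[\Gamma X_T-\int_t^T(A_{21}X_s+A_{22}U_s-f_s)\ds\,\Big|\,\cY_t\Big]
\end{aligned}
\end{equation}
has a unique solution in $\HH^2_\YY$, and it satisfies
\begin{equation}\label{eq:fb}
U_t=\Pi(T-t)X_t+\Lambda_2(T-t)^{-1}\,\EE\Big[\int_t^T\Lambda_2(T-s)f_s\ds\,\Big|\,\cY_t\Big].
\end{equation}
\end{lem}

\begin{proof}
Let $(X,U)$ satisfy the forward equation. Denote by $\tilde U_t$ the random variable inside the conditional expectation in \eqref{eq:lin}, and put $\varrho_t=U_t-\EE[\tilde U_t|\cY_t]$. The process $\Lambda_1(T-t)X_t+\Lambda_2(T-t)\tilde U_t$ vanishes at $T$. Since $(\Lambda_1',\Lambda_2')=(\Lambda_1,\Lambda_2)A$, its differential is
\[
\big(\Lambda_2'(T-t)(U_t-\tilde U_t)-\Lambda_2(T-t)f_t\big)\dt+\Lambda_1(T-t)\,\diff N_t.
\]
Integrating over $(t,T]$ and conditioning gives
\begin{multline*}
\Lambda_1(T-t)X_t+\Lambda_2(T-t)U_t-\EE\Big[\int_t^T\Lambda_2(T-s)f_s\ds\Big|\cY_t\Big]\\
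=\Lambda_2(T-t)\varrho_t-\EE\Big[\int_t^T\Lambda_2'(T-s)\varrho_s\ds\Big|\cY_t\Big].
\end{multline*}
So $\varrho=0$ implies \eqref{eq:fb}. Conversely, \eqref{eq:fb} gives $\|\varrho_t\|_{L^2}\le\mathrm{const}\int_t^T\|\varrho_s\|_{L^2}\ds$, and $\varrho=0$ by Gronwall's inequality. Substituting \eqref{eq:fb} into the forward equation gives a linear integral equation with bounded coefficients, which has a unique solution in $\HH^2_\YY$.
\end{proof}

Next we apply this to the trader alone. Let the matrix function $g$ solve $b\ddot g=r^Ig$, $g_T=\Id$, $b\dot g_T=-\psi$. Integration by parts gives
\[
-g_t^\top b\dot g_t=\psi+\int_t^T(\dot g^\top b\dot g+g^\top r^Ig)\ds.
\]
Hence $g^\top b\dot g$ is symmetric. If $g_tv=0$, the identity forces $\dot gv=0$ on $[t,T]$, so $v=g_Tv=0$. Thus $g_t$ is invertible. Define
\[
c_t=\tfrac12\int_0^t(g_s^\top bg_s)^{-1}\ds,\qquad H^\nu_t=\int_t^Tg_s^\top(\alpha_s+\dot Y_s)\ds,
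\]
where $Y$ is the impact generated by $\nu$. The \emph{trader's system} is \eqref{eq:lin} for $(X,U)=(Q,\eta)$ with
\[
A=\begin{pmatrix}0&\Id\\ b^{-1}r^I&0\end{pmatrix},\qquad\Gamma=-b^{-1}\psi,\qquad f=\tfrac12b^{-1}(\alpha+\dot Y).
\]
For this system $(\Lambda_1,\Lambda_2)(T-t)=b^{-1}(-\dot g_t^\top b,\,g_t^\top b)$, as differentiation shows. By Lemma \ref{lem:lin} and the product rule, its unique solution is
\begin{equation}\label{eq:trader}
\begin{aligned}
\eta_t&=\dot g_tg_t^{-1}Q_t+g_t\dot c_t\,\EE[H^\nu_t|\cY_t],\\
g_t^{-1}Q_t&=g_0^{-1}N_0+\int_{(0,t]}g_s^{-1}\diff N_s+\int_0^t\dot c_s\,\EE[H^\nu_s|\cY_s]\ds.
\end{aligned}
\end{equation}
With $\YY=\FF$ and $N\equiv q^I$, this is the unique best response to $\nu$, by \eqref{eq:focI}.

The function $S=gc$ satisfies $S_0=0$ and $b\dot S=b\dot gc+\frac12g^{-\top}$. The symmetry of $b\dot gg^{-1}$ then gives $b\ddot S=r^IS$, so $\kappa(t)=b\dot S_tS_t^{-1}$. For $T<T^\circ$, put
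\[
m_t=2g_t^\top\big(D(T-t)g_t-b\dot g_t\big).
\]
The formula for $\kappa$ yields
\begin{equation}\label{eq:cm}
c_t^{-1}-m_t=2g_t^\top\big(\kappa(t)-D(T-t)\big)g_t,\qquad 0<t\le T.
\end{equation}

We now introduce two operators on $\cH=L^2(\G_T;\RR^K)$. For $\theta\in\cH$ write $\theta_t=\sG_t\theta$. For a continuous $K\times K$ matrix function $k$, set
\[
M_k\theta=k_0\theta_0+\int_{(0,T]}k_t\,\diff\theta_t,\qquad
\Delta\theta=\sG_T\int_0^T\dot c_t\,(\sF_t-\sG_t)\theta\dt.
\]
We have $M_\Id=\Id$ and $M_kM_l=M_{kl}$. By the It\^o isometry, $M_k$ is bounded with adjoint $M_{k^\top}$. Taking square roots shows that $M_k\succeq0$ when $k\succeq0$. The operator $\Delta$ measures the trader's advantage in forecasting what the broker will learn. It obeys a bound that holds for every pair of nested filtrations.

\begin{lem}\label{lem:gap}
The operator $\Delta$ is self-adjoint and $0\preceq\Delta\preceq M_c$.
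\end{lem}

\begin{proof}
Since $\G_t\subseteq\F_t$, the operator $P_t=\sF_t-\sG_t$ is an orthogonal projection with $P_t\preceq\Id-\sG_t$. It commutes with deterministic matrices. Therefore $\langle\theta',\Delta\theta\rangle=\int_0^T\EE[(P_t\theta')^\top\dot c_tP_t\theta]\dt$ is symmetric and nonnegative, and
\[
\langle\theta,\Delta\theta\rangle\le\int_0^T\EE\big[\theta^\top\dot c_t(\theta-\theta_t)\big]\dt=\langle\theta,M_c\theta\rangle.
\]
The last equality is integration by parts with $c_0=0$.
\end{proof}

Let $T<T^\circ$ and $\theta\in\cH$. The \emph{projected system} is \eqref{eq:lin} with $\YY=\GG$, the matrices of \eqref{eq:ode}--\eqref{eq:term}, and
\[
f=\tfrac12(a^{-1}\alpha,\,b^{-1}\alpha,\,0),\qquad N_t=\sG_t\big[(q^B+q^I,0,y)+\iota M_g\theta\big].
\]
Denote its solution by $X^\theta=(w^\theta,q^\theta,Y^\theta)$ and $U^\theta=(\nu^\theta,\eta^\theta,Z^\theta)$. Note that $Y^\theta$ is the impact generated by $\nu^\theta$. For $\nu\in\HH^2_\GG$, also set
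\[
\Theta(\nu)=\sG_T\Big[g_0^{-1}q^I+\int_0^T\dot c_t(\sF_t-\sG_t)H^\nu_t\dt\Big].
\]

\begin{prp}\label{prp:red}
Let $T<T^\circ$. The map $\theta\mapsto(\nu^\theta,\text{best response to }\nu^\theta)$ is a bijection from the set of solutions $\theta\in\cH$ of
\begin{equation}\label{eq:key}
(\Id-\Delta M_m)\,\theta=\Theta(\nu^0)
\end{equation}
onto the set of Nash equilibria. Here $\nu^0$ is $\nu^\theta$ at $\theta=0$.
\end{prp}

\begin{proof}
We first match equilibria with solutions of $\theta=\Theta(\nu^\theta)$, and then identify this equation with \eqref{eq:key}. Let $\eta$ be the best response to some $\nu\in\HH^2_\GG$. Apply $\sG_t$ to \eqref{eq:trader} and use $\sG_t(\sF_s-\sG_s)=0$ for $s\ge t$. This gives
\begin{equation}\label{eq:hat}
g_t^{-1}\hat Q^I_t=\sG_t\Theta(\nu)+\int_0^t\dot c_s\sG_sH^\nu_s\ds,\qquad
\hat\eta_t=\dot g_tg_t^{-1}\hat Q^I_t+g_t\dot c_t\sG_tH^\nu_t.
\end{equation}
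Moreover,
\begin{equation}\label{eq:hatB}
\hat Q^B_t=\sG_t(q^B+q^I)+\int_0^t\nu_s\ds-\hat Q^I_t,\qquad
\hat Z_t=-\sG_t\int_t^Tp(\hat Z_s-\hat Q^B_s)\ds.
\end{equation}

\noindent\textbf{Nash $\Rightarrow$ fixed point.} Let $(\nu,\eta)$ be an equilibrium and $\theta=\Theta(\nu)$. The product rule in \eqref{eq:hat} gives $\hat Q^I_t=\sG_tM_g\theta+\int_0^t\hat\eta_s\ds$. Together with \eqref{eq:hatB}, this shows that $(\hat Q^B,\hat Q^I,Y)$ and $(\nu,\hat\eta,\hat Z)$ satisfy the forward equation of the projected system. The backward equation follows from \eqref{eq:focI}, \eqref{eq:focB}, \eqref{eq:hatB} and the tower property. By uniqueness $\nu=\nu^\theta$, so $\theta=\Theta(\nu^\theta)$.

\smallskip\noindent\textbf{Fixed point $\Rightarrow$ Nash.} Let $\theta=\Theta(\nu^\theta)$, put $\nu=\nu^\theta$, and let $\eta$ be the best response. The pair $(q^\theta,\eta^\theta)$ solves the trader's system with $\YY=\GG$ and $N_t=\sG_tM_g\theta$. Comparing \eqref{eq:trader} with \eqref{eq:hat} gives $(q^\theta,\eta^\theta)=(\hat Q^I,\hat\eta)$. Then \eqref{eq:hatB} gives $w^\theta=\hat Q^B$ and, by Gronwall's inequality, $Z^\theta=\hat Z$. The backward equation for $\nu^\theta$ is now \eqref{eq:focB}, by the tower property. So $(\nu,\eta)$ is an equilibrium. The two constructions are inverse to each other.

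\smallskip\noindent\textbf{Form of the equation.} Let $\delta$ denote the difference between the quantities at $\theta$ and at $0$, and put $\Xi=\int_0^Tg_s^\top\delta\dot Y_s\ds\in\cH$. As $\delta\dot Y$ is $\GG$-adapted, $(\sF_t-\sG_t)\delta H_t=(\sF_t-\sG_t)\Xi$. Hence $\Theta(\nu^\theta)=\Theta(\nu^0)+\Delta\Xi$, and it remains to show that $\Xi=M_m\theta$.

The first line of \eqref{eq:trader}, applied to $(q^\theta,\eta^\theta)$ and $(q^0,\eta^0)$, gives
\[
\sG_t\delta H_t=2g_t^\top b\big(\delta\eta_t-\dot g_tg_t^{-1}\delta q_t\big).
\]
By \eqref{eq:fb}, $\delta U_t=\Pi(T-t)\delta X_t$. So the right side equals $L_t\delta X_t$, where $L$ is a smooth deterministic matrix function with $L_t\iota g_t=m_t$ and $L_T=0$. Thus
\[
\sG_t\Xi=\int_0^tg_s^\top\delta\dot Y_s\ds+L_t\delta X_t.
\]
This holds for all $t<T$ by right-continuity, and trivially at $T$. The process $\delta X_t-\iota\sG_tM_g\theta$ is absolutely continuous and starts at zero. By the product rule, the same is true of the martingale $\sG_t(\Xi-M_m\theta)$, which therefore vanishes.
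\end{proof}

\section{Nash Equilibria}\label{sec:ne}

We now prove that the game is well posed below $T^*$, and then show how equilibrium can fail.

\begin{thm}\label{thm:main}
For any $K$, if $T<T^*$, then every market has a unique Nash equilibrium. The operator $\Id-\Delta M_m$ has a bounded inverse, the broker's strategy is $\nu^\theta$ with $\theta=(\Id-\Delta M_m)^{-1}\Theta(\nu^0)$, and the trader's strategy is given by \eqref{eq:trader} with $\YY=\FF$ and $N\equiv q^I$.
\end{thm}

\begin{proof}
By Proposition \ref{prp:red}, it suffices to prove invertibility. Let $\bar m=\frac12(m+m^\top)$. Definition \ref{dfn:T} and \eqref{eq:cm} give $c_t^{1/2}\bar m_tc_t^{1/2}\prec\Id$ for $0<t\le T$. This also holds at $t=0$, where $c_0=0$. By continuity and compactness, there is $\epsilon\in(0,1)$ such that
\[
(c_t+\epsilon\Id)^{1/2}\,\bar m_t\,(c_t+\epsilon\Id)^{1/2}\preceq(1-\epsilon)\Id,\qquad 0\le t\le T.
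\]
Put $\Sigma=M_{c+\epsilon\Id}$. Then $\langle\theta,M_m\theta\rangle=\langle\theta,M_{\bar m}\theta\rangle\le(1-\epsilon)\langle\theta,\Sigma^{-1}\theta\rangle$ for all $\theta\in\cH$. Lemma \ref{lem:gap} gives $\Delta\preceq\Sigma$, so $\|\Sigma^{-1/2}\Delta^{1/2}\|=\|\Delta^{1/2}\Sigma^{-1/2}\|\le1$. Consequently,
\[
\big\langle\theta,(\Id-\Delta^{1/2}M_m\Delta^{1/2})\theta\big\rangle\ge\epsilon\|\theta\|^2.
\]
By the Lax--Milgram theorem, $\Id-\Delta^{1/2}M_m\Delta^{1/2}$ has a bounded inverse. Direct multiplication shows that
\[
\Id+\Delta^{1/2}(\Id-\Delta^{1/2}M_m\Delta^{1/2})^{-1}\Delta^{1/2}M_m
\]
is a two-sided inverse of $\Id-\Delta M_m$.
\end{proof}

If $\GG=\FF$, then $\Delta=0$, and Proposition \ref{prp:red} gives a unique equilibrium on the possibly larger range $T<T^\circ$.

For the converse we use a deterministic game in which the trader starts before the broker. For $x\in H^1([0,T];\RR^K)$, let $Y^x$ solve $\dot Y^x=h\dot x-pY^x$ with $Y^x_0=0$. Define the bilinear forms
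\begin{gather*}
\cA(x,x')=\int_0^T\dot x^\top a\dot x'\dt,\qquad
\cP(x,x')=x_T^\top\phi x'_T+\int_0^Tx^\top r^Bx'\dt,\\
\cB(q,x)=\int_0^Tq^\top\dot Y^x\dt,\qquad
\cI(q,q')=q_T^\top\psi q'_T+\int_0^T(\dot q^\top b\dot q'+q^\top r^Iq')\dt,
\end{gather*}
and put
\begin{align*}
\cE^B(x,q;x')&=2\cA(x,x')+2\cP(x-q,x')-\cB(x',x)-\cB(x-q,x'),\\
\cE^I(x,q;q')&=2\cI(q,q')-\cB(q',x).
\end{align*}
With zero initial data, $x=\int_0^\cdot\nu\dt$ and $q=\int_0^\cdot\eta\dt$, the derivatives of $J^B$ in the direction $\dot x'$ and of $J^I$ in the direction $\dot q'$ are
\begin{equation}\label{eq:gat}
\EE\Big[\int_0^T\alpha^\top x'\dt-\cE^B(x,q;x')\Big],\qquad
\EE\Big[\int_0^T\alpha^\top q'\dt-\cE^I(x,q;q')\Big].
\end{equation}
Below, $\|\cdot\|_2$ is the norm of $L^2(0,T)$.

\begin{lem}\label{lem:B}
If $x_0=0$, then $\cB(x,x)\le\frac12x_T^\top hx_T\le\cP(x,x)$ and $\|\dot Y^x\|_2\le\|h\|\,\|\dot x\|_2$.
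\end{lem}

\begin{proof}
The bound by $\cP$ follows from $\phi\succeq\frac12h$. For the others, diagonalize $h$ and $p$ in a common orthonormal basis, so that we may take $K=1$. Write $Y^x=h(x-j)$, where $\frac{\diff j}{\diff t}=p(x-j)$ and $j_0=0$. Then
\[
\cB(x,x)=\tfrac12hx_T^2-\tfrac12hj_T^2-hp\|x-j\|_2^2.
\]
Also $h^2\|\dot x\|_2^2=\|\dot Y^x\|_2^2+p(Y^x_T)^2+p^2\|Y^x\|_2^2$.
\end{proof}

Given $u\ge0$ and $\tau>0$ with $u+\tau\le T$, set $t_1=T-\tau$, $t_0=t_1-u$, and
\[
V=\{(x,q)\in H^1\times H^1:\ x=0\text{ on }[0,t_1],\ q=0\text{ on }[0,t_0]\}.
\]

\begin{lem}\label{lem:glue}
Let $(X,U)$ be a nonzero solution of \eqref{eq:ode} on $[t_1,T]$ with $X_{t_1}=\iota v$ and $U_T=\Gamma X_T$, where $v=0$ if $u=0$. Then there is a nonzero $(x,q)\in V$ with $q_{t_1}=v$ such that, for all $(x',q')\in V$,
\[
\cE^B(x,q;x')=0,\qquad\cE^I(x,q;q')=2(q'_{t_1})^\top\big(\kappa(u)v-b\eta_{t_1}\big).
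\]
The last expression is read as zero when $u=0$.
\end{lem}

\begin{proof}
Put $x=w+q$ on $[t_1,T]$. If $u>0$, extend $q$ to $[t_0,t_1]$ by solving $b\ddot q=r^Iq$ with $q_{t_0}=0$ and $q_{t_1}=v$. Extend both paths by zero. The pair is nonzero, since $x=q=0$ would force $(X,U)=0$. On $[t_1,T]$ we have $Y=Y^x$, and Fubini's theorem gives
\[
\cE^B(x,q;x')=\int_{t_1}^T(\dot x'_t)^\top\Big[2a\nu_t+2\phi w_T+\int_t^T2r^Bw_s\ds-(Y_T-Y_t)-h(w_t-Z_t)\Big]\dt.
\]
The bracket is constant by \eqref{eq:ode}, and it vanishes at $T$. The formula for $\cE^I$ follows by integrating by parts on $[t_0,t_1]$ and on $[t_1,T]$, using $2b\dot\eta=2r^Iq-\dot Y$ and $b\eta_T=-\psi q_T$.
\end{proof}

\begin{thm}\label{thm:non}
Suppose that $T\ge T^\circ$, or that $\det(\kappa(u)-D(\tau))=0$ for some $u>0$ and $0\le\tau<T^\circ$ with $u+\tau\le T$. Then there is a market with a bounded signal, uniformly nondegenerate volatility and zero initial data that has no Nash equilibrium.

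In particular, if the parameters commute, the following are equivalent:
\begin{enumerate}
\item[(i)] $T<T^*$;
\item[(ii)] every market has a unique Nash equilibrium;
\item[(iii)] every market has a Nash equilibrium.
\end{enumerate}
\end{thm}

\begin{proof}
In the first case take $u=0$, $\tau=T^\circ$, $v=0$ and $0\ne U_{t_1}\in\ker\Lambda_2(\tau)$. In the second, take $0\ne v\in\ker(\kappa(u)-D(\tau))$ and $U_{t_1}=\Pi(\tau)\iota v$. Put
\[
\cE(x,q;x',q')=\cE^B(x,q;x')+\cE^I(x,q;q').
\]
By Lemma \ref{lem:glue}, some nonzero $(x,q)\in V$ satisfies $\cE(x,q;\cdot,\cdot)=0$ on $V$.

The part $2\int_0^T(\dot x^\top a\dot x'+\dot q^\top b\dot q')\dt$ of $\cE$ is coercive on $V$. Every other term has a factor that is not differentiated, and so defines a compact operator, because $H^1$ embeds compactly in $C[0,T]$. By the Fredholm alternative, there is a nonzero $(x',q')\in V$ with
\begin{equation}\label{eq:adj}
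\cE(\cdot,\cdot;x',q')=0\quad\text{on }V.
\end{equation}
Set $\zeta=(x'+q')\mathbf 1_{[t_1,T]}$. We claim that $\zeta\ne0$. Otherwise $\cB(q',x')=-\cB(x',x')$, and Lemma \ref{lem:B} gives
\[
0=\cE(x',0;x',q')=2\cA(x',x')+2\cP(x',x')-\cB(x',x')\ge2\cA(x',x').
\]
So $x'=0$. Then $0=\cE(0,q';0,q')=2\cI(q',q')$ gives $q'=0$, a contradiction.

Let $W$ be a $K$-dimensional Brownian motion and $\varepsilon$ an independent symmetric sign. Let $\FF$ be the usual augmentation of the filtration generated by $W$ and $\varepsilon\mathbf 1_{\{t\ge t_0\}}$. Take zero initial data and
\[
\alpha_t=\varepsilon\zeta_t,\qquad\sigma_t=(2+\varepsilon\mathbf 1_{\{t\ge t_1\}})\,\Id.
\]
The sign $\varepsilon$ is independent of $\F_t$ for $t<t_0$ and of $\G_t$ for $t<t_1$. It is $\G_{t_1}$-measurable, since the quadratic variation of $z$ just after $t_1$ reveals it and $\GG$ is right-continuous.

Suppose that $(\nu,\eta)$ is an equilibrium. Then $(\bar x_t,\bar q_t)=\int_0^t\EE[\varepsilon(\nu_s,\eta_s)]\ds$ defines an element of $V$. The directions $\varepsilon\dot x'$ and $\varepsilon\dot q'$ are admissible for the broker and the trader, so both derivatives in \eqref{eq:gat} vanish in these directions. Adding them gives
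\[
\cE(\bar x,\bar q;x',q')=\int_0^T\zeta^\top(x'+q')\dt=\|\zeta\|_2^2>0,
\]
which contradicts \eqref{eq:adj}.

Now let the parameters commute. In a common orthonormal eigenbasis, \eqref{eq:ode} splits into scalar systems, so $D(\tau)$ is symmetric. If $T^*<T^\circ$, let $(u,\tau)$ attain the infimum in Definition \ref{dfn:T}. Then $\kappa(u')-D(\tau)\succ0$ for $0<u'<u$, so $\kappa(u)-D(\tau)$ is positive semi-definite and singular. Hence the first part applies to every $T\ge T^*$, whether or not $T^*=T^\circ$. This proves (iii)$\Rightarrow$(i). Theorem \ref{thm:main} gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is trivial.
\end{proof}

\section{Long Horizon Analysis}\label{sec:long}

In this section we bound $T^*$ directly in terms of the parameters, starting with arbitrary $K$. Let $\ell_1,\ell_2\ge0$ be the smallest constants such that, for all $x,q\in\RR^K$,
\begin{align*}
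q^\top\phi x&\le x^\top(\phi-\tfrac12h)x+q^\top\psi q+\ell_1|x||q|,\\
q^\top r^Bx&\le x^\top r^Bx+q^\top r^Iq+\ell_2|x||q|.
\end{align*}
Clearly $\ell_1\le\|\phi\|$ and $\ell_2\le\|r^B\|$.

\begin{thm}\label{thm:energy}
For any $K$, we have $T<T^*$ whenever
\begin{equation}\label{eq:suff}
T^2\,\|a^{-1}\|\,\|b^{-1}\|\,\|h\|\,(2\ell_1+T\ell_2)<4\sqrt2.
\end{equation}
This holds under the hypothesis $C(T)<1$ of \cite[Theorem 4.1]{WJ}. It holds for every $T$, so that $T^*=\infty$, if $h\preceq\phi\preceq2\psi$ and $r^B\preceq4r^I$.
\end{thm}

\begin{proof}
Suppose $T\ge T^*$. If $T^*=T^\circ$, apply Lemma \ref{lem:glue} with $u=0$, $\tau=T^\circ$ and $v=0$. Otherwise apply it to a triple $(u,\tau,v)$ attaining the infimum in Definition \ref{dfn:T}. In both cases we obtain $(x,q)\ne0$ with $\cE^B(x,q;x)=0$ and $\cE^I(x,q;q)\le0$.

Paths starting at zero satisfy $|q_T|^2\le T\|\dot q\|_2^2$ and $\|q\|_2^2\le\frac12T^2\|\dot q\|_2^2$. The inequality $2\cI(q,q)\le\cB(q,x)$ and Lemma \ref{lem:B} therefore give
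\[
\|\dot q\|_2\le\frac{T}{2\sqrt2}\,\|b^{-1}\|\,\|h\|\,\|\dot x\|_2.
\]
Expanding $\cE^B(x,q;x)=0$, and using the same inequality and lemma, we get
\begin{align*}
\|a^{-1}\|^{-1}\|\dot x\|_2^2\le\cA(x,x)&=\cP(q,x)-\cP(x,x)+\cB(x,x)-\tfrac12\cB(q,x)\\
&\le\cP(q,x)-\cP(x,x)+\tfrac12x_T^\top hx_T-\cI(q,q)\\
&\le\ell_1|x_T||q_T|+\ell_2\|x\|_2\|q\|_2\\
&\le\tfrac12T(2\ell_1+T\ell_2)\|\dot x\|_2\|\dot q\|_2.
\end{align*}
Under \eqref{eq:suff}, these two estimates force $x=q=0$, a contradiction.

In \cite{WJ}, $C(T)/T^2$ is the maximum of five quantities, two of which are
\[
\|a^{-1}\|^2(2\|\phi\|+\|h\|)^2+\tfrac12(\|b^{-1}\|^2+1)\|h\|^2+1,\qquad
\tfrac12\|a^{-1}\|^2(\|h\|\|p\|+2\|r^B\|)^2.
\]
So $C(T)<1$ implies that $T\|b^{-1}\|\|h\|<\sqrt2$ and that each of $T$, $2T\|a^{-1}\|\|\phi\|$ and $T\|a^{-1}\|\|r^B\|$ is less than $1$. The left side of \eqref{eq:suff} is then less than $2\sqrt2$.

Finally, $q^\top\phi x\le\frac12x^\top\phi x+\frac12q^\top\phi q$ and $q^\top r^Bx\le x^\top r^Bx+\frac14q^\top r^Bq$. Hence $\ell_1=\ell_2=0$ under the last hypothesis.
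\end{proof}

This argument needs the broker's penalties to be dominated by the trader's. For one asset, a maximum principle avoids such a comparison. The next lemma handles the broker's equation.

\begin{lem}\label{lem:max}
Let $h,p,r,k\ge0$ and $\gamma>0$ be scalars, and let $w\in C^1[0,\tau]$ satisfy $w_0\le0$. Put $Z_t=\int_t^\tau p\ep^{p(t-s)}w_s\ds$ and
\[
\xi_t=kw_\tau+\int_t^\tau\big(2rw_s+h\dot w_s+hp(w_s-Z_s)\big)\ds.
\]
Then $(k+h)w_\tau\le\max\xi\le\max\{0,\max(\xi+\gamma\dot w)\}$.
\end{lem}

\begin{proof}
For fixed $w$, the function $\xi$ depends continuously on $(h,p,r)$ in the uniform norm. We may therefore assume $h,p,r>0$. Put $\lambda=2r/h$ and $\bar\xi=\max\xi$. The roots of $s^2+\lambda s-\lambda p$ satisfy $s_-<-\lambda$ and $0<s_+<p$. Hence the numbers $\beta_\pm=p/(p-s_\pm)$ and $\beta=p/(p+\lambda)$ satisfy $0<\beta_-<\beta<\beta_+$. Define
\[
\xi^\pm=\xi+h(w-\beta_\pm Z).
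\]
Using $\dot Z=p(Z-w)$, $p\beta_\pm=s_\pm+\lambda+p$ and $p(1-\beta_\pm)=-s_\pm\beta_\pm$, we find
\[
\dot\xi^\pm=s_\pm(\xi^\pm-\xi),\qquad\xi^+_\tau=\xi^-_\tau=(k+h)w_\tau.
\]
Let $e^\pm=\xi^\pm-\bar\xi$. Then $\dot e^-\le s_-e^-$ and $\dot e^+\ge s_+e^+$, so
\begin{equation}\label{eq:loop}
e^-_t\le\exp(s_-t)\,e^-_0,\qquad e^+_t\le\exp(-s_+(\tau-t))\,e^+_\tau,\qquad e^+_\tau=e^-_\tau.
\end{equation}
With $\delta=\beta_-/\beta_+\in(0,1)$, we also have
\[
e^-_0-\delta e^+_0=(1-\delta)(\xi_0+hw_0-\bar\xi)\le0.
\]
Combining these gives $e^-_0\le\delta\exp((s_--s_+)\tau)\,e^-_0$, and hence $e^-_0\le0$. By \eqref{eq:loop}, $\xi^\pm\le\bar\xi$ on $[0,\tau]$. At $t=\tau$, this is the first inequality.

For the second, suppose $\bar\xi>0$ and let $t$ be a maximizer of $\xi$. Since $\xi_\tau=kw_\tau\le\frac{k}{k+h}\bar\xi<\bar\xi$, we have $t<\tau$ and $\dot\xi_t\le0$. The function $\xi+h(w-\beta Z)$ is a convex combination of $\xi^+$ and $\xi^-$, so $w_t-\beta Z_t\le0$. Therefore
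\[
h\dot w_t=-\dot\xi_t-h(\lambda+p)(w_t-\beta Z_t)\ge0,
\]
and $\bar\xi\le\xi_t+\gamma\dot w_t$.
\end{proof}

\begin{thm}\label{thm:max}
Suppose that the parameters commute and $a\preceq b$. Then $T^\circ=\infty$. If in addition
\begin{equation}\label{eq:harm}
h(\phi+\psi)\preceq2\phi\psi,
\end{equation}
then $T^*=\infty$, so every market has a unique Nash equilibrium at every horizon.
\end{thm}

\begin{proof}
After diagonalizing, we may take $K=1$. By Theorem \ref{thm:energy}, we may also take $h>0$. Consider a solution of \eqref{eq:ode}--\eqref{eq:term} on $[0,\tau]$, $\tau>0$, with $X_0=\iota v$. Assume that either $v=0$, or $v=1$ and $\eta_0>0$. Put $\Ymin=\min Y\le0$ and $\mu=Y+2b\eta$, so that
\[
\dot\mu=2r^Iq,\qquad\mu_\tau=Y_\tau-2\psi q_\tau.
\]

\noindent\textbf{The trader's marginal price.} Let $n=(\Ymin-\mu)^+$. On $\{n>0\}$ we have $2b\eta=\mu-Y\le-n$. Hence, almost everywhere,
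\[
\frac{\diff}{\diff t}(nq)=-2r^Iq^2\mathbf 1_{\{n>0\}}+n\eta\le-\frac{n^2}{2b}.
\]
We have $n_0q_0=0$, because either $q_0=0$ or $\mu_0>0$. We also have $n_\tau q_\tau\ge0$, because $n_\tau>0$ implies $2\psi q_\tau=Y_\tau-\mu_\tau>0$. Thus $n=0$, that is, $\mu\ge\Ymin$. Since $a\le b$,
\begin{equation}\label{eq:convex}
Y+2a\eta=\Big(1-\frac ab\Big)Y+\frac ab\,\mu\ge\Ymin.
\end{equation}

\noindent\textbf{The broker's marginal price.} By \eqref{eq:ode}--\eqref{eq:term}, $\xi=Y_\tau-Y-2a\nu$ is the function in Lemma \ref{lem:max} with $k=2\phi-h$ and $r=r^B$. By \eqref{eq:convex},
\[
\xi+2a\dot w=Y_\tau-Y-2a\eta\le Y_\tau-\Ymin.
\]
As $w_0=-v\le0$, the lemma gives $Y+2a\nu\ge\Ymin$ and $2\phi w_\tau\le Y_\tau-\Ymin$. Consequently,
\[
\dot Y=h\nu-pY\ge-\Big(\frac h{2a}+p\Big)(Y-\Ymin).
\]
If $\Ymin<0$, then $Y-\Ymin$ is positive at time $0$ and can never vanish, which is impossible. So $\Ymin=0$, and
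\begin{equation}\label{eq:signs}
Y\ge0,\qquad\mu\ge0,\qquad Y+2a\nu\ge0,\qquad2\phi w_\tau\le Y_\tau.
\end{equation}

\noindent\textbf{The case $v=0$.} Here \eqref{eq:signs} applies to the solution and to its negative. So $Y=\eta=\nu=0$, and then $w=Z=0$. Thus $\ker\Lambda_2(\tau)=\{0\}$ for every $\tau$, and $T^\circ=\infty$.

\smallskip\noindent\textbf{The case $v=1$, $\eta_0>0$.} Assume \eqref{eq:harm}. Since $h>0$, it gives $\psi>0$ and $\frac h{2\phi}+\frac h{2\psi}\le1$. By \eqref{eq:signs},
\[
Y_\tau\le h\int_0^\tau\nu\dt=h(w_\tau+q_\tau)\le\frac h{2\phi}Y_\tau+\frac h{2\psi}(Y_\tau-\mu_\tau)\le Y_\tau-\frac h{2\psi}\mu_\tau.
\]
Hence $\mu_\tau=0$. It follows that $q_\tau=Y_\tau/(2\psi)\ge0$, so $\dot\mu_\tau\ge0$. Also $\ddot\mu=(r^I/b)(\mu-Y)\le(r^I/b)\mu$. Taylor's formula at $\tau$ gives
\[
0\le\mu_t\le\frac{r^I}b\int_t^\tau(s-t)\mu_s\ds.
\]
By Gronwall's inequality $\mu=0$, which contradicts $\mu_0=2b\eta_0>0$. This case therefore cannot occur. So $D(\tau)\le0<\kappa(u)$ for all $\tau$ and $u$, and $T^*=\infty$.
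\end{proof}

The next proposition shows that the constants in $a\le b$ and in \eqref{eq:harm} are optimal.

\begin{prp}\label{prp:sharp}
Let $K=1$, $h>0$ and $p=r^I=0$. Then $T^*<\infty$ in each of the following cases:
\begin{enumerate}
\item[(i)] $a>b$ and $r^B=h^2/(2b)$, for any $\phi\ge h/2$ and $\psi\ge0$;
\item[(ii)] $r^B=0$ and $(2\phi-h)(h-2\psi)>2h\psi\sqrt{a/b}$.
\end{enumerate}
\end{prp}

\begin{proof}
We may assume $T^\circ=\infty$, so that $\det\Lambda_2>0$ everywhere. Since $\kappa(u)=b/u\to0$, it suffices to find $\tau$ with $D(\tau)>0$. Put
\[
\beta=\frac h{2b},\quad\omega=\frac h{2\sqrt{ab}},\quad\rho=\frac{r^B}a,\quad\Phi=\frac{2\phi-h}{2a},\quad\Psi=\frac\psi b.
\]
The variables $Y$ and $Z$ do not enter the other equations in \eqref{eq:ode}. With $x=w+q$, those equations read
\[
\dot x=\nu,\qquad\dot q=\eta,\qquad\dot\nu=\rho(x-q)-\frac{\omega^2}\beta\eta,\qquad\dot\eta=-\beta\nu.
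\]
Take the two solutions whose initial values $(x,q,\nu,\eta)$ are $(0,0,1,0)$ and $(0,1,0,0)$. Both satisfy $\eta=-\beta x$. For two linear combinations $j,l$ of the variables, write $[j,l]=j^{(1)}l^{(2)}-j^{(2)}l^{(1)}$. Cramer's rule applied to \eqref{eq:term} gives
\[
D(\tau)=-\frac{b\,E(\tau)}{\det\Lambda_2(\tau)},\qquad E=[\nu+\Phi(x-q),\,\eta+\Psi q].
\]
Let $\varphi=\int_0^\cdot[x,q]\dt$. Differentiation gives $\ddot\varphi=[\nu,q]$, $[\nu,x]=\rho\varphi$, and
\begin{gather*}
\dddot\varphi=(\rho+\omega^2)\dot\varphi-\beta\rho\varphi,\qquad\varphi_0=\dot\varphi_0=0,\quad\ddot\varphi_0=1,\\
E=\Psi\ddot\varphi+\Phi(\Psi-\beta)\dot\varphi-\beta\rho\varphi.
\end{gather*}
We must show that $E$ takes a negative value.

In case (i), $\rho=2\omega^2$ and $\beta>\omega$. The characteristic polynomial $\chi(s)=s^3-3\omega^2s+2\omega^2\beta$ is positive at its local minimum $s=\omega$. It therefore has one negative root and two nonreal roots. The latter have positive real part, because the roots sum to zero. We have
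\[
E(\tau)=\sum_{\chi(s)=0}\frac{\Psi s^2+\Phi(\Psi-\beta)s-\beta\rho}{\chi'(s)}\,\ep^{s\tau}.
\]
The numerator has no nonreal zero, since $\Psi\ge0$ and $\beta\rho>0$. So $E$ is the sum of a decaying term and a nonzero oscillation of growing amplitude.

In case (ii), $E(\tau)=\Psi\cosh(\omega\tau)+\Phi(\Psi-\beta)\omega^{-1}\sinh(\omega\tau)$. The hypothesis says that $\Phi(\beta-\Psi)>\omega\Psi$, so $E(\tau)<0$ for large $\tau$.
\end{proof}

For $K=1$ and $h>0$, Theorem \ref{thm:max} and case (i) give a dichotomy: under \eqref{eq:harm}, the game is well posed for all horizons, markets, decay rates and running penalties if and only if $a\le b$. Case (ii), with $\psi$ slightly below $h/2$ and $\phi$ large, shows that the factor $2$ in \eqref{eq:harm} cannot be increased.

To see the role of information, take $a=b=\frac12$, $h=\phi=1$ and $\psi=p=r^B=r^I=0$. Theorem \ref{thm:max} gives $T^\circ=\infty$, so the full information game has a unique equilibrium at every horizon. The solution of \eqref{eq:ode}--\eqref{eq:term} with $X_0=(-1,1,0)$ has
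\[
\nu_t=\frac{\cosh(\tau-t)}{2-\ep^{-\tau}},\qquad\eta_t=\frac{\sinh(\tau-t)}{2-\ep^{-\tau}}.
\]
Under partial information, therefore,
\[
T^*=\min_{\tau>0}\Big(\tau+\frac{2-\ep^{-\tau}}{\sinh\tau}\Big)\approx2.32,
\]
while $C(T)<1$ requires $T<0.124$. From $T^*$ on, a trader who is informed early enough can build a hidden position whose marginal cost is fully repaid by the price impact of the broker's later hedge.

\section{Conclusion}

For any number of assets, the partial information broker-trader game has a unique Nash equilibrium below a horizon $T^*$ that depends only on the parameters. For commuting parameters, $T^*$ is the exact limit of this guarantee. Theorems \ref{thm:energy} and \ref{thm:max} give explicit conditions under which it is infinite, and Proposition \ref{prp:sharp} shows that some restriction is necessary.

Two questions remain. For noncommuting parameters, Theorem \ref{thm:main} uses positivity of $\kappa-D$ while Theorem \ref{thm:non} uses its singularity, and we have not located the exact threshold between the two. Also, our non-existence examples use a specially chosen signal and volatility. A given market may well have an equilibrium beyond $T^*$; for $T<T^\circ$, this is decided by \eqref{eq:key}.

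\end{document}
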